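# Shapley Values as Evidence: The Price of Testing Conditional Independence with an Additive Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attributions split a prediction into shares that add up, while conditional independence tests certify features with Type I error control. We determine how far one set of numbers can do both. Call an attribution *valid* if, for every group of features, the exponential of the group's share is an e-value for its conditional independence from the true label. Let $c(P)$ be the largest fraction of an arbitrary model's log-evidence that valid attributions can distribute, input by input, under the feature distribution $P$. We prove that $c(P)=1$ exactly when the features are independent, and that the Shapley value of the log-prediction is then the only linear symmetric solution. For Gaussian features we compute $c(P)$ exactly. It is attained by a transport-corrected Shapley value, and it is within a factor $\pi$ of one minus the largest canonical correlation between complementary groups. For densities with bounded log-Hessian and regular one-dimensional conditionals, $c(P)$ is equivalent to the log-Sobolev constant, up to dimension-free factors. Valid attributions control the family-wise error rate for every model, even when the null features vary from sample to sample.

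## 1 Introduction

Explanations of machine learning predictions are routinely read as findings about the world. A feature with a large Shapley value [15] is reported as a risk factor, or as the site of a lesion. The Shapley axioms do not justify this reading. They make the shares add up to the prediction, but say nothing about how often an irrelevant feature receives a large share. Conditional randomization tests [7] have the opposite profile: they control false positives, but their $p$-values do not decompose the prediction.

Teneggi, Bharti, Romano and Sulam [19] connected the two approaches through their SHAP-XRT test. For a model with values in $[0,1]$, they bounded an expected $p$-value for feature $j$ by about $2(1-\phi_j)$, where $\phi_j$ is its Shapley value. This leaves three gaps. Significance at level $\alpha$ requires $\phi_j\ge 1-\alpha/2$. The hypothesis concerns the model's output rather than the true label. And it asks for irrelevance given *every* coalition, so a mere proxy for a relevant feature is typically non-null. Those authors called for more powerful variants of the Shapley value with false positive control, and for a statistical account of random-order values. Behind both requests lies one question:

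> *Can the shares of an explanation add up to the model's evidence and also be valid tests of conditional independence?*

We show that, on the logarithmic scale, they can do so up to a factor that depends only on the feature distribution, and we identify this factor.

### 1.1 Related work

Local tests of a model's response appear in [6, 19, 20]. Asymptotic inference on population Shapley summaries is developed in [24, 25]. Raskutti et al. [17] stress that such summaries do not test whether a feature is null given all the others. MinShap [26] targets redundancy by replacing the average contribution with a minimum, which gives up additivity. Shapley values of logarithmic games are used in [5, 12, 22].

The leave-one-out ratio $f/\mathbb E[f\mid X_{-j}]$ is a known e-value for conditional independence [13]; see also [18]. These ratios do not multiply to the model's evidence, and their products need not be valid. Factoring an e-value along a fixed filtration is standard [14], and Theorem 2(a) averages that factorization over orders.

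The bounds for dependent features draw on entropy factorization [8, 9]. Our transport step adapts the triangular-map argument of Ascolani, Lavenant and Zanella [1], who proved an averaged inequality for the blocks of one fixed partition. We need a decomposition that holds at each input and for all groups at once. Conditioning on an auxiliary variable follows [3, 11], and the factor $\pi$ comes from Nesterov's rounding argument [16]. To our knowledge, neither valid attributions nor their optimal fraction have been studied before.

### 1.2 Contributions

We define valid attributions and derive their error and power guarantees (Theorem 1). We then characterize the attributable fraction $c(P)$. Below, $P\propto e^{-V}$ when $P$ has a density.

| Features | Attributable fraction | Result |
|---|---|---|
| Independent | $1$, and only in this case | Theorem 2 |
| $mI\preceq\nabla^2V\preceq LI$ | at least $m/L$ | Theorem 3 |
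| Gaussian | exact formula | Theorem 4 |
| $\nabla^2V$ bounded, regular conditionals | equivalent to the log-Sobolev constant | Theorem 5 |
| Bounded, with pairwise interactions of norm $\beta<1$ | at least $1-\beta$, which is sharp | Theorem 6 |

None of these results assumes that the model is accurate.

## 2 Background

Let $P$ be a known reference distribution on $\mathbb R^n$, as in the model-X framework [7]. Unless stated otherwise, $\mathbb E$ is expectation under $P$. For $S\subseteq[n]$, write $x_S$ for a subvector and $-S$ for the complement. For a vector $b$, write $b(S)=\sum_{j\in S}b_j$, and let $b^S$ be $b$ with its entries outside $S$ set to zero.

### 2.1 The Shapley value

A game is a function $v$ on subsets of $[n]$ with $v(\emptyset)=0$. Given an order of the players, the marginal contribution of $j$ is $v(C\cup\{j\})-v(C)$, where $C$ is the set of its predecessors. A *random-order value* averages this over a fixed distribution on orders [23]. The Shapley value uses the uniform distribution.

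### 2.2 Explaining predictions on the logarithmic scale

A *model* is a fixed measurable function $f>0$ such that $f$ and $\log f$ are $P$-integrable. The main example is the predicted probability of a class $y$. Let $\widetilde X_C$ agree with $x$ on $C$ and be drawn from $P(\cdot\mid x_C)$ elsewhere. The *log game* and the *evidence* at $x$ are

$$v_x(C)=\log\frac{\mathbb E f(\widetilde X_C)}{\mathbb E f},\qquad \ell(x)=v_x([n])=\log\frac{f(x)}{\mathbb E f}.$$

From now on, $\gamma_j$ and $\phi_j$ denote the marginal contributions and Shapley values of the log game.

An *e-value* is a nonnegative statistic with mean at most one under the null, so its reciprocal is a $p$-value [21]. In particular, $e^{\ell}$ is an e-value for the hypothesis that the whole input follows $P$.

### 2.3 Local conditional independence

Let the observed input $X$ have any law that is absolutely continuous with respect to $P$.

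**Definition 1 (Null set).** A possibly random, unobserved set $\mathcal N\subseteq[n]$ is a *null set* if, for every $S$, the law of $X_S$ given $X_{-S}$ and $\{\mathcal N=S\}$ is $P(\cdot\mid X_{-S})$.

This covers three settings.

1. *Conditional independence.* Let $P$ be the feature distribution, and let $X$ be a sample with label $Y=y$. Any fixed $S$ with $Y\perp\!\!\!\perp X_S\mid X_{-S}$ is a null set.
2. *Context-specific independence.* In the same setting, suppose a decision tree computes $\mathbb P[Y=y\mid X]$. The features it does not query on $X$ form a null set.
3. *Planted signals.* If signals are inserted at random locations into independent background patches drawn from $P$, the untouched patches form a null set. This is the synthetic image setting of [19].

## 3 Hypothesis testing via additive attributions

### 3.1 Valid attributions

**Definition 2 (Validity and the attributable fraction).** An attribution is a measurable map $\psi:\mathbb R^n\to\mathbb R^n$. It is *valid* if

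$$\mathbb E\big[e^{\psi(S)}\mid X_{-S}\big]\le1\quad\text{almost surely, for every }S\subseteq[n].\tag{1}$$

A number $c\in[0,1]$ is *attainable* if every model has a valid attribution with

$$\sum_{j=1}^n\psi_j(x)=c\,\ell(x)\quad\text{for $P$-almost every }x.\tag{2}$$

The *attributable fraction* $c(P)$ is the supremum of the attainable numbers.

Condition (1) is a statistical counterpart of the null player axiom, and (2) is efficiency. Together they tell us which features to report.

**Theorem 1 (Error control).** *Let $\psi$ be valid, let $\mathcal N$ be a null set for the observation $X$, and let $\alpha\in(0,1)$.*

*(a) For every fixed $S$, $\ \mathbb P[S\subseteq\mathcal N,\ \psi(S)\ge\log(1/\alpha)]\le\alpha$.*

*(b) With probability at least $1-\alpha$, the null features together receive at most $\log(1/\alpha)$. Under (2), the other features then receive at least $c\,\ell(X)-\log(1/\alpha)$.*

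*(c) Let $B=\sum_j\max\{1-e^{\psi_j},0\}$, and report every feature with*

$$\psi_j\ge\log\frac{(B+1)(B+2)}{\alpha}.\tag{3}$$

*The probability of reporting any feature of $\mathcal N$ is at most $\alpha$.*

All proofs are in Appendix A.

**Behavior as a function of $n$.** The threshold (3) is read off the explanation itself. The quantity $B$ is at most the number of negative shares, and at most their total magnitude. It can therefore stay bounded as $n$ grows.

**Behavior over several samples.** A classifier has $\ell\le\log(1/\mathbb Ef)$, so a single sample carries substantial evidence only for a rare class. Otherwise, one adds the attributions of independent held-out samples, each computed for its observed label. For a fixed null set, Theorem 1 holds unchanged for these sums. If there are $k$ non-null features and the total evidence is $\Lambda$, then with probability $1-\alpha$ one of them receives at least $(c\Lambda-\log(1/\alpha))/k$. Hence, when $c>0$, every classifier that beats the best constant predictor in log loss eventually yields a true discovery.

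### 3.2 Connecting the Shapley value and validity

**Theorem 2 (Lossless attribution).**

*(a) If the features are independent, every random-order value of the log game is valid and sums to $\ell$.*

*(b) Conversely, let a linear, efficient value on $n$-player games give valid attributions for all product distributions and all models. Then it is a random-order value. If it is also symmetric, it is the Shapley value.*

*(c) $c(P)=1$ if and only if the features are independent.*

*(d) Let the feature distribution $P$ be arbitrary. If every $j\in S$ satisfies $Y\perp\!\!\!\perp X_j\mid X_C$ for all $C\subseteq[n]\setminus\{j\}$, then $\mathbb E[e^{\phi(S)}\mid Y=y]\le1$.*

Parts (a) and (b) give random-order values a statistical meaning: Type I error control replaces the null player and monotonicity axioms. Part (d) is the true-label analogue of the global null of [19], for which $e^{-\phi_j}$ is itself a $p$-value. Part (c) shows that testing a feature given all the others has a cost under any dependence. We now compute that cost.

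### 3.3 The transported Shapley value

Let $P$ have density $p\propto e^{-V}$, with $V:\mathbb R^n\to\mathbb R$ convex and differentiable. Put

$$D_x(b)=V(x+b)-V(x)-\langle\nabla V(x),b\rangle.$$

For $c\in(0,1]$, a *$c$-split* is a Borel map $(x,b)\mapsto r\in\mathbb R^n$ such that

$$r([n])=D_x(b),\qquad c\,r(S)\ge D_x(c\,b^S)\quad\text{for all }S.\tag{4}$$

**Algorithm 1 (Transported marginal contributions).** The inputs are $f$, $x$, an order, and a $c$-split.

1. For each $j$ in order, with predecessors $C$, compute $\gamma_j$ and
$$u_j=\frac{\mathbb E\big[f(\widetilde X_C)\,\mathbf 1\{(\widetilde X_C)_j\le x_j\}\big]}{\mathbb E f(\widetilde X_C)}.$$
Let $z_j$ be the $u_j$-quantile of $P(X_j\in\cdot\mid X_C=z_C)$.
2. Set $\xi=z-x$, and let $r$ be the split at $(x,\xi)$.
3. Return
$$\psi_j=c\left(\gamma_j+\log\frac{p(x_j\mid x_C)}{p(z_j\mid z_C)}-\xi_j\,\partial_jV(x)-r_j\right).\tag{5}$$

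One order needs $O(n)$ masked expectations, as for the ordinary Shapley value. We call the average of (5) over all orders the *transported Shapley value*. It equals $c\phi_j$ plus a correction that sums to zero over the features. For independent features, with $c=1$ and the coordinatewise split of $D_x$, the correction vanishes.

**Theorem 3 (Validity of the transported Shapley value).** *For every model, Algorithm 1 and its average over orders are valid and sum to $c\,\ell$. If $mI\preceq\nabla^2V\preceq LI$ with $m>0$, then $r_j=D_x(b)\,b_j^2/|b|^2$, with $r=0$ at $b=0$, is an $(m/L)$-split. In particular, $c(P)\ge m/L$.*

For Gaussian features this construction is optimal among all attributions. Call weights $a_S\ge0$ *balanced* if $\sum_{S\ni j}a_S=1$ for every $j$, and write $\|b\|_\Omega^2=b^\top\Omega b$.

**Theorem 4 (Gaussian features).** *If $P$ is Gaussian with precision matrix $\Omega$, then*

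$$c(P)=\min_{b\ne0}\ \min_{a\text{ balanced}}\ \frac{\|b\|_\Omega^2}{\sum_Sa_S\|b^S\|_\Omega^2},\tag{6}$$

*and a transported Shapley value attains this fraction.*

The formula extends to Gaussian copulas with continuous marginals, because $c(P)$ is invariant under coordinatewise measurable bijections. It also has a direct statistical reading.

**Corollary 1.** *Let $\rho$ be the largest canonical correlation between $X_S$ and $X_{-S}$, over all nonempty proper subsets $S$.*

*(a) $(1-\rho)/\pi\le c(P)\le1-\rho$.*

*(b) The upper bound $1-\rho$ persists if (1) is weakened to $\mathbb P[\psi(S)\ge u\mid X_{-S}]\le e^{-u}$ for all $u\ge0$.*

*(c) If all partial correlations are nonnegative, $c(P)$ is the smallest eigenvalue of $\Omega$ scaled to unit diagonal.*

By (b), asking only for $p$-values instead of e-values would gain at most a factor $\pi$.

### 3.4 The attributable fraction as a log-Sobolev constant

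We now remove convexity. Call a distribution $Q$ *regular* if $q=dQ/dP$ is bounded above and away from zero. The log-Sobolev constant of $P$ is the largest $\lambda\ge0$ such that

$$2\lambda\,\mathrm{KL}(Q\|P)\le\mathbb E_Q|\nabla\log q|^2$$

for all regular $Q$ with smooth $q$.

**Theorem 5 (Log-Sobolev characterization).** *Let $P\propto e^{-V}$ on $\mathbb R^n$, with $V\in C^2$ and $-LI\preceq\nabla^2V\preceq LI$, and let $\lambda$ be its log-Sobolev constant. Then*

$$c(P)\ge\frac{\lambda}{6L+2\lambda}.$$

*If every one-dimensional conditional $P(\cdot\mid x_{-j})$ has log-Sobolev constant at least $\lambda_0>0$, then also*

$$c(P)\le\frac{\lambda}{\lambda_0}.$$

The second hypothesis holds, for example, when $\partial_{jj}V\ge\lambda_0$ for all $j$. For fixed $L$ and $\lambda_0$, *a dimension-free fraction of every model's evidence can be validly attributed if and only if the features satisfy a dimension-free log-Sobolev inequality.*

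The same method handles discrete features.

**Theorem 6 (Pairwise models).** *Let $P(dx)\propto e^{x^\top Jx/2}\prod_j\nu_j(dx_j)$, where the $\nu_j$ are probability measures on $[-1,1]$ and $0\preceq J\preceq\beta I$ with $\beta<1$. Then $c(P)\ge1-\beta$. No larger bound depending only on $\beta$ is possible.*

Both proofs rest on a local-to-average principle. It says that handling correct models on average is enough to handle every model at almost every input.

**Lemma 1.** *A number $c\in[0,1]$ is attainable if and only if every regular $Q$ admits a valid, integrable attribution with $\mathbb E_Q\,\psi([n])\ge c\,\mathrm{KL}(Q\|P)$.*

## 4 Examples

**Two copies of a signal.** In the blood smear experiment of [19], two infected quadrants each receive a Shapley value near $1/2$, and the resulting $p$-value bound is vacuous. Consider an idealized version with $n$ patches that are independent under a healthy reference $P$. The model outputs $1$ if some patch is flagged and $\delta<1$ otherwise.

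Suppose $k$ patches are flagged. Along any order, the masked prediction decreases within $[\delta,\mathbb Ef]$ until the first flagged patch raises it to $1$. Each flagged patch therefore has $\phi_j\ge k^{-1}\log(1/\mathbb Ef)$, and $B\le\log(\mathbb Ef/\delta)$. Take $k=2$, $\mathbb Ef=10^{-4}=2\delta$ and $\alpha=0.05$. Then $e^{\phi_j}\ge100$, while $(B+1)(B+2)/\alpha<92$. Rule (3) reports both patches, whatever $n$ is.

**A model that uses only a proxy.** Let $X_1,X_2$ be standard Gaussians with correlation $\rho\in(0,1)$. Suppose the label depends only on $X_2$, while the model is $f(x)=e^{tx_1}$ with $t>0$.

An efficient rule that ignores unused features gives all of $\ell$ to the null feature $1$. The conditional Shapley value has $\mathbb E[\phi_1\mid X_2]=t\rho X_2/2+\text{const}$. Validity requires $\mathbb E[\psi_1\mid X_2]\le0$, so no positive multiple of either rule is valid.

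Here $c(P)=1-\rho$, and Algorithm 1 gives

$$\psi_1=\frac{t\,(x_1-\rho x_2)}{1+\rho}-\text{const},\qquad\psi_2=\frac{t\rho\,(x_2-\rho x_1)}{1+\rho}-\text{const}.$$

The first share is independent of the label. The signal goes to feature $2$, which the model never reads. By Theorem 1(b), any valid attribution satisfying (2) must redirect evidence in this way.

## 5 Conclusion

An additive explanation can serve as a family of finite-sample conditional independence tests. For independent features, the Shapley value of the log-prediction does so without loss. Under dependence some evidence is necessarily lost. We computed the best fraction exactly for Gaussian features, and related it in both directions to the log-Sobolev constant for smooth densities.

Like the conditional randomization test, our guarantees require $P$ to be known, and they are stated for exact masked expectations. Theorems 2 and 3 give explicit formulas. The optimal split in Theorem 4 solves a linear program with $2^n$ constraints, and Theorems 5 and 6 are existence results. Efficient algorithms for these cases remain open.

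## A Proofs

### A.1 Useful results

We use four published results.

**Proposition A.1 (Weber [23]).** *Suppose a value has the form $\sum_{C\not\ni j}w_{j,C}\,[v(C\cup\{j\})-v(C)]$, where each $w_{j,\cdot}$ is a probability vector. If it is efficient on all games, it is a random-order value.*

**Proposition A.2 (Bondareva–Shapley [4]).** *For any game $w$,*

$$\min\{r([n]):\ r(S)\ge w(S)\text{ for all }S\}=\max_{a\text{ balanced}}\sum_Sa_S\,w(S).$$

**Proposition A.3 (Bakry–Émery [2]).** *A density proportional to $e^{-U}$ with $\nabla^2U\succeq mI$ has log-Sobolev constant at least $m$.*

**Proposition A.4 ([10], forward step in the proof of Theorem 3).** *If $P$ has log-Sobolev constant $\lambda$, then for $t>0$,*

$$\mathrm{KL}\big(Q*N(0,tI)\,\|\,P*N(0,tI)\big)\le\frac{\mathrm{KL}(Q\|P)}{1+\lambda t}.$$

We also record three consequences of (1).

**(F1)** The valid attributions form a convex set containing $0$, by convexity of the exponential. This set is closed under decreasing a component. By Fatou's lemma, it is also closed under almost sure limits.

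**(F2)** If $\psi$ is valid, then $\mathbb E(\psi_j^+)^2\le2\,\mathbb Ee^{\psi_j}\le2$. Moreover,

$$|\psi_j|\le|\psi([n])|+\sum_i\psi_i^+ .$$

So $\psi$ is integrable whenever its sum is.

**(F3)** For regular $Q$, put $K_S(Q)=\mathbb E_Q\log\big(q/\mathbb E[q\mid X_{-S}]\big)$. The chain rule gives $K_S(Q)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_{-S}\|P_{-S})$, where $Q_{-S}$ and $P_{-S}$ are marginals. If $\psi$ is valid, Jensen's inequality gives

$$\mathbb E_Q\,\psi(S)-K_S(Q)\le\log\mathbb E\big[e^{\psi(S)}\,\mathbb E[q\mid X_{-S}]\big]\le0.$$

Applying this to the singletons, with the model $f=q$, yields

$$c(P)\,\mathrm{KL}(Q\|P)\le\sum_jK_{\{j\}}(Q).\tag{7}$$

### A.2 Proof of Theorem 1

If $T\subseteq S$, then (1) and the tower property give $\mathbb E_P[e^{\psi(T)}\mid X_{-S}]\le1$. Under the law of the observation, Definition 1 therefore implies

$$\mathbb E\big[e^{\psi(T)}\mid\mathcal N\big]\le1\quad\text{on the event }\{T\subseteq\mathcal N\}.\tag{8}$$

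Parts (a) and (b) follow by Markov's inequality, with $T=S$ and $T=\mathcal N$.

For (c), define

$$M=\int_0^1\prod_{i\in\mathcal N}\big(1-\theta+\theta e^{\psi_i}\big)\,d\theta.$$

Expanding the product writes $M$ as a convex combination of the $e^{\psi(T)}$ with $T\subseteq\mathcal N$, with weights that depend only on $\mathcal N$. Hence $\mathbb EM\le1$.

Put $b_i=\max\{1-e^{\psi_i},0\}\in[0,1]$. The $i$th factor is at least $1-\theta b_i\ge(1-\theta)^{b_i}$, and it is also at least $\theta e^{\psi_i}$. For every $j\in\mathcal N$, it follows that

$$M\ge e^{\psi_j}\int_0^1\theta(1-\theta)^B\,d\theta=\frac{e^{\psi_j}}{(B+1)(B+2)}.$$

Reporting a null feature thus forces $M\ge1/\alpha$, which has probability at most $\alpha$.

The proof used only (8). For a fixed null set, (8) is preserved by summing over independent samples. ∎

### A.3 Proof of Theorem 2

**Parts (a) and (d).** Fix an order. The variable

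$$e^{\gamma_j}=\frac{\mathbb E[f\mid X_{C\cup\{j\}}]}{\mathbb E[f\mid X_C]}$$

depends only on $X_{C\cup\{j\}}$ and has mean one given $X_C$. Also, $\sum_j\gamma_j=\ell$.

For (a), fix $X_{-S}$ and integrate $\prod_{j\in S}e^{\gamma_j}$ over the coordinates in $S$, from last to first. At each step the current coordinate occurs in only one remaining factor. By independence, that factor integrates to one. So $\gamma$ is valid, and by (F1) so is any average over orders.

For (d), the hypothesis gives $\mathbb E[e^{\gamma_j}\mid X_C,Y=y]=1$ for $j\in S$. Given $Y=y$, the partial products of these factors along the order form a martingale of mean one. Jensen's inequality over orders finishes the proof.

**Part (b).** Denote the value by $\Psi$. Fix $j$, and let $v$ satisfy $v(C\cup\{j\})\le v(C)$ for all $C\not\ni j$. We claim that $\Psi_j(v)\le0$.

Fix $\delta\in(0,1)$. Take independent features with $X_j\sim\mathrm{Bernoulli}(1-\delta)$ and $X_i\sim\mathrm{Bernoulli}(\varepsilon)$ for $i\ne j$. On functions $g$ of $x_{-j}$, define the linear map

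$$A_\varepsilon g(C)=\mathbb E[g\mid X_C=\mathbf 1].$$

As $\varepsilon\to0$, it tends to the invertible map $g\mapsto(g(\mathbf 1_C))_C$. For small $\varepsilon$, there are therefore positive functions $g_0,g_1$ with

$$A_\varepsilon g_1(C)=e^{v(C\cup\{j\})},\qquad A_\varepsilon g_0(C)=\frac{e^{v(C)}-(1-\delta)e^{v(C\cup\{j\})}}{\delta},$$

because both right-hand sides are positive. The model $f(x)=g_{x_j}(x_{-j})$ has log game $v$ at $x=\mathbf 1$. Validity for $\{j\}$ gives $(1-\delta)e^{\Psi_j(v)}\le1$. Letting $\delta\to0$ proves the claim.

Applying the claim to $\pm v$ shows that $\Psi_j$ vanishes when all marginal contributions of $j$ vanish. So $\Psi_j$ is a linear combination of these contributions, and the claim makes its coefficients nonnegative. Efficiency on the game $\mathbf 1\{j\in C\}$ makes them sum to one. Proposition A.1 now applies. If $\Psi$ is symmetric, averaging over relabelings of the players shows that the order may be taken uniform.

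**Part (c).** One direction is (a). For the other, suppose $c(P)=1$, and let $q$ be a regular density depending only on $x_j$. Then $K_{\{i\}}(Q)=0$ for $i\ne j$, so (7) forces $\mathrm{KL}(Q_{-j}\|P_{-j})=0$. Thus $\mathbb E[q(X_j)\mid X_{-j}]=1$ for every such $q$. Each $X_j$ is therefore independent of $X_{-j}$, and $P$ is a product. ∎

### A.4 Proof of Theorem 3

Take the order $1,\dots,n$, so that $C=\{1,\dots,j-1\}$. Under $Q=e^\ell P$, the conditional density of $X_j$ given $x_C$ is $e^{\gamma_j}p(x_j\mid x_C)$. We choose positive Borel versions of these densities that integrate to one for every $x_C$. Then $u_j$ is the corresponding distribution function at $x_j$, and $x\mapsto z$ is the Knothe–Rosenblatt map from $Q$ to $P$.

The conditional densities of $P$ are positive and log-concave, hence continuous. So $z_j$ depends only on $x_1,\dots,x_j$. As a function of $x_j$, it is an increasing, locally absolutely continuous bijection of $\mathbb R$, with almost everywhere derivative

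$$\tau_j=e^{\gamma_j}\,\frac{p(x_j\mid x_C)}{p(z_j\mid z_C)}.$$

In this notation, $\psi_j=c\,(\log\tau_j-\xi_j\partial_jV(x)-r_j)$.

*Efficiency.* We have $\sum_j\log\tau_j=\ell(x)+V(z)-V(x)$. By (4), $\sum_j(\xi_j\partial_jV(x)+r_j)=V(z)-V(x)$. Hence $\psi([n])=c\,\ell$.

*Validity.* Concavity gives $c\log\tau_j\le\log(1-c+c\tau_j)$. By (4),

$$c\,\langle\nabla V(x),\xi^S\rangle+c\,r(S)\ge V(x+c\,\xi^S)-V(x).$$

Combining the two inequalities,

$$e^{\psi(S)}e^{-V(x)}\le e^{-V(x+c\,\xi^S)}\prod_{j\in S}(1-c+c\tau_j).\tag{9}$$

Fix $x_{-S}$, and put $y_j=(1-c)x_j+cz_j$ for $j\in S$. Then $x+c\,\xi^S=(y_S,x_{-S})$. Each $y_j$ is an increasing, locally absolutely continuous bijection in $x_j$ with derivative $1-c+c\tau_j$, and it does not depend on later coordinates.

Integrate (9) over the coordinates in $S$ from last to first, substituting $y_j$ for $x_j$ at each step. This gives

$$\int e^{\psi(S)}e^{-V(x)}\,dx_S\le\int e^{-V(y_S,x_{-S})}\,dy_S,$$

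which is (1). Averages over orders are valid by (F1).

Finally, let $mI\preceq\nabla^2V\preceq LI$ and $c=m/L$. The stated $r$ sums to $D_x(b)$ and satisfies $r_j\ge mb_j^2/2$. Hence

$$c\,r(S)\ge\tfrac12cm\,|b^S|^2=\tfrac12L\,|c\,b^S|^2\ge D_x(c\,b^S).\qquad∎$$

### A.5 Proof of Theorem 4

We may assume that $P$ is centered. Let $\Gamma\in(0,1]$ be the right-hand side of (6).

*Lower bound.* Here $D_x(b)=\|b\|_\Omega^2/2$. Apply Proposition A.2 to $w(S)=\Gamma\|b^S\|_\Omega^2/2$. By the definition of $\Gamma$, there is an $r$ with $r(S)\ge w(S)$ for all $S$ and $r([n])\le\|b\|_\Omega^2/2$. Increasing one coordinate gives equality in the last constraint. So (4) is feasible with $c=\Gamma$. Its minimum-norm solution is a Borel function of $b$, and Theorem 3 applies.

*Upper bound.* Let $c>0$ be attainable, and fix $b\neq0$. For small $\varepsilon>0$, consider the model with evidence

$$\ell(x)=\varepsilon\,b^\top\Omega x-\tfrac12\varepsilon^2\|b\|_\Omega^2.$$

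Let $\psi$ be valid with $\psi([n])=c\,\ell$. Asymptotic notation refers to $\varepsilon\to0$ with $n,\Omega,b$ fixed. By (F2), $\|\psi_j\|_2=O(1)$.

We first show that validity determines the linear part of each share. Put $g_j=-\mathbb E[\psi_j\mid X_{-j}]$ and $d_j=\mathbb Eg_j$. By (1) and Jensen's inequality, $g_j\ge0$. Efficiency gives

$$d([n])=\tfrac12c\,\varepsilon^2\|b\|_\Omega^2.\tag{10}$$

For $k\ne j$, Gaussian tails then give

$$|\mathbb E[X_k\psi_j]|=|\mathbb E[X_kg_j]|\le\varepsilon^{-1/2}d_j+\big\|X_k\mathbf 1\{|X_k|>\varepsilon^{-1/2}\}\big\|_2\,\|g_j\|_2=o(\varepsilon).$$

Since $\mathbb E[X\,\psi([n])]=c\,\varepsilon b$, we get $\mathbb E[X_j\psi_j]=c\,\varepsilon b_j+o(\varepsilon)$. Consequently,

$$\mathbb E[X\,\psi(S)]=c\,\varepsilon\,b^S+o(\varepsilon)\quad\text{for every }S.\tag{11}$$

Next we bound $d(S)$ from below. Let $h=c\,(b^S)^\top\Omega X$ and $\sigma^2=\mathbb Eh^2=c^2\|b^S\|_\Omega^2$. By symmetry,

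$$q=1+\varepsilon h\,\mathbf 1\{|h|\le\varepsilon^{-1/2}\}$$

is the density of a regular distribution $Q$. Since $|q-1|\le\sqrt\varepsilon$, Taylor expansion gives $\mathrm{KL}(Q\|P)=\varepsilon^2\sigma^2/2+o(\varepsilon^2)$. By (11) and the same tail estimate,

$$\mathbb E_Q\,\psi(S)=-d(S)+\varepsilon^2\sigma^2+o(\varepsilon^2).$$

By (F3), the left side is at most $\mathrm{KL}(Q\|P)$. Therefore

$$d(S)\ge\tfrac12c^2\varepsilon^2\|b^S\|_\Omega^2-o(\varepsilon^2).$$

For balanced weights, $\sum_Sa_S\,d(S)=d([n])$. Comparing with (10) and letting $\varepsilon\to0$ gives $c\sum_Sa_S\|b^S\|_\Omega^2\le\|b\|_\Omega^2$. Hence $c\le\Gamma$. ∎

### A.6 Proof of Corollary 1

For a partition $\{S,-S\}$, let $\Omega^{(S)}$ be the block-diagonal part of $\Omega$, and let $\rho_S$ be the largest canonical correlation between the blocks. In canonical coordinates, $\Omega$ splits into scalar blocks and $2\times2$ blocks proportional to $\left(\begin{smallmatrix}1&-s\\-s&1\end{smallmatrix}\right)$, where $s$ runs over the canonical correlations. Hence

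$$c\,\Omega^{(S)}\preceq\Omega\iff c\le1-\rho_S.\tag{12}$$

For balanced weights, put $M=\sum_Sa_S\mathbf 1_S\mathbf 1_S^\top$. This matrix is positive semidefinite, with unit diagonal and entries in $[0,1]$. The denominator in (6) is $b^\top(M\circ\Omega)b$, where $\circ$ is the entrywise product.

**Part (a).** The upper bound follows from (6) and (12), with $a_S=a_{-S}=1$.

For the lower bound, draw $G\sim N(0,M)$ and let $S=\{j:G_j>0\}$. Indices $j$ and $k$ fall on the same side with probability $\frac12+\frac1\pi\arcsin M_{jk}$. The power series of $\arcsin t-t$ has nonnegative coefficients. By (12) and the Schur product theorem,

$$\frac{\Omega}{1-\rho}\succeq\mathbb E_G\,\Omega^{(S)}\succeq\frac1\pi\,M\circ\Omega.$$

Now apply (6).

**Part (b).** Suppose the fraction $c$ is achieved under the weaker condition. For $\delta\in(0,1)$, that condition gives $\mathbb E[e^{(1-\delta)\psi(S)}\mid X_{-S}]\le1/\delta$. Take $f=e^{tu^\top x}$ and $Q=e^\ell P$. The Jensen argument in (F3), applied to $S$ and $-S$, yields

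$$(1-\delta)\,c\,\tfrac{t^2}{2}\,u^\top\Omega^{-1}u\le\tfrac{t^2}2\,u^\top(\Omega^{(S)})^{-1}u+2\log(1/\delta).$$

Let $t\to\infty$ and then $\delta\to0$. We obtain $c\,\Omega^{-1}\preceq(\Omega^{(S)})^{-1}$, so $c\le1-\rho_S$ by (12).

**Part (c).** After rescaling, $\Omega=I-A$, where $A$ is entrywise nonnegative with zero diagonal. Let $c=1-\lambda_{\max}(A)$. Singleton weights in (6) give $c(P)\le c$. For any balanced weights,

$$\Omega-c\,M\circ\Omega=(1-c)I-(A-c\,M\circ A).$$

The matrix in the last parentheses lies entrywise between $0$ and $A$, so its spectral radius is at most $1-c$. Thus $c\,M\circ\Omega\preceq\Omega$, and $c(P)\ge c$. ∎

### A.7 Proof of Lemma 1

Necessity follows by taking $f=q$. For sufficiency, let

$$\mathcal C=\{\psi([n]):\psi\text{ valid}\}\cap L^1(P).$$

By (F1), $\mathcal C$ is convex and contains every nonpositive integrable function.

We check that $\mathcal C$ is closed. Suppose the $\psi^k$ are valid and $\psi^k([n])\to h$ in $L^1$. By (F2), their components are uniformly integrable. By the Dunford–Pettis theorem and Mazur's lemma, some convex combinations of the tails of $(\psi^k)$ converge in $L^1$, and along a subsequence almost surely. The limit is valid by (F1), and its sum is $h$.

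Suppose $c\,\ell\notin\mathcal C$ for some model. By the Hahn–Banach theorem, there is a $q\in L^\infty(P)$ with

$$c\,\mathbb E[q\,\ell]>\sup_{h\in\mathcal C}\mathbb E[q\,h].\tag{13}$$

Because $\mathcal C$ contains the nonpositive functions, $q\ge0$. Also $q\ne0$, so we may normalize it to have mean one.

By Jensen's inequality, $\mathbb Eh\le0$ for all $h\in\mathcal C$. Hence (13) persists when $q$ is replaced by $(1-\varepsilon)q+\varepsilon$ for small $\varepsilon$. We may therefore assume that $Q=qP$ is regular.

By hypothesis, the right side of (13) is at least $c\,\mathrm{KL}(Q\|P)$. But $\mathbb Ee^\ell=1$ implies $\mathbb E_Q\ell\le\mathrm{KL}(Q\|P)$, so the left side is at most $c\,\mathrm{KL}(Q\|P)$. This is a contradiction. ∎

### A.8 A conditioning lemma

Let $W$ be generated from $X$ by a Markov kernel. Write $P_W$ and $Q_W$ for its laws when $X\sim P$ and $X\sim Q$.

**Lemma A.1.** *Let $c_0,\eta\in[0,1]$, and suppose that the following hold for every regular $Q$.*

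1. *There is a jointly measurable $\psi(x,w)$ such that $\psi(\cdot,w)$ is valid for $P(\cdot\mid W=w)$ and sums to $c_0\log\big(q(x)/\mathbb E[q\mid W=w]\big)$.*
2. *$\mathrm{KL}(Q_W\|P_W)\le\eta\,\mathrm{KL}(Q\|P)$.*

*Then $c_0(1-\eta)$ is attainable for $P$.*

*Proof.* By (F2), applied for each $w$, the variable $\psi(X,W)$ is integrable. Put $\bar\psi=\mathbb E[\psi(X,W)\mid X]$. Jensen's inequality and the tower property give

$$\mathbb E\big[e^{\bar\psi(S)}\mid X_{-S}\big]\le\mathbb E\Big[\mathbb E\big[e^{\psi(S)}\mid X_{-S},W\big]\,\Big|\,X_{-S}\Big]\le1,$$

so $\bar\psi$ is valid for $P$. Since $dQ_W/dP_W=\mathbb E[q\mid W]$,

$$\mathbb E_Q\,\bar\psi([n])=c_0\big(\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_W\|P_W)\big)\ge c_0(1-\eta)\,\mathrm{KL}(Q\|P).$$

Lemma 1 completes the proof. ∎

### A.9 Proof of Theorem 5

*Lower bound.* Let $W=X+(3L)^{-1/2}Z$, with $Z$ an independent standard Gaussian vector. Given $W=w$, the potential of $X$ is

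$$V(x)+\tfrac{3L}2|x-w|^2,$$

whose Hessian lies between $2LI$ and $4LI$. Theorem 3, applied to the model $q$, gives the first hypothesis of Lemma A.1 with $c_0=1/2$. The formulas of Algorithm 1 are jointly measurable in $(x,w)$. Proposition A.4 gives the second hypothesis with $\eta=3L/(3L+\lambda)$. Thus $c(P)\ge\lambda/(6L+2\lambda)$.

*Upper bound.* Let $Q$ be regular with smooth $q$. The log-Sobolev inequality for each conditional gives $2\lambda_0K_{\{j\}}(Q)\le\mathbb E_Q(\partial_j\log q)^2$. Summing over $j$ and using (7),

$$2\lambda_0\,c(P)\,\mathrm{KL}(Q\|P)\le\mathbb E_Q|\nabla\log q|^2.$$

Hence $\lambda\ge\lambda_0\,c(P)$. ∎

### A.10 Proof of Theorem 6

*Lower bound.* Following [3], let $W=J^{1/2}X+Z$, with $Z$ an independent standard Gaussian vector. The joint law is proportional to

$$\exp\big(-\tfrac12|w|^2+w^\top J^{1/2}x\big)\,dw\prod_j\nu_j(dx_j).$$

So the features are independent given $W$. By Theorem 2(a), the Shapley values under $P(\cdot\mid W=w)$ satisfy the first hypothesis of Lemma A.1 with $c_0=1$.

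The potential of $P_W$ has Hessian

$$I-J^{1/2}\,\mathrm{Cov}(X\mid w)\,J^{1/2}\succeq(1-\beta)I,$$

because the conditional covariance is diagonal with entries at most one. Moreover,

$$\nabla\log\frac{dQ_W}{dP_W}(w)=J^{1/2}\Delta(w),\qquad\Delta(w)=\mathbb E_Q[X\mid w]-\mathbb E_P[X\mid w].$$

Let $k(w)=\mathrm{KL}\big(Q(\cdot\mid w)\,\|\,P(\cdot\mid w)\big)$. Hoeffding's lemma and the variational formula for relative entropy give $\langle u,\Delta(w)\rangle\le k(w)+|u|^2/2$ for all $u$. Taking $u=\Delta(w)$ gives $|\Delta(w)|^2\le2k(w)$. By Proposition A.3 and the chain rule,

$$\mathrm{KL}(Q_W\|P_W)\le\frac{\beta}{1-\beta}\,\mathbb E_Q\,k(W)=\frac\beta{1-\beta}\big(\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_W\|P_W)\big).$$

This is the second hypothesis of Lemma A.1 with $\eta=\beta$. Hence $c(P)\ge1-\beta$.

*Sharpness.* The case $\beta=0$ is immediate. For $\beta\in(0,1)$, take $J=(\beta/n)\mathbf 1\mathbf 1^\top$, with each $\nu_j$ uniform on $\{\pm1\}$. Let $h=\sum_jX_j$. Applying (7) to $q=1+\varepsilon h$ and letting $\varepsilon\to0$ gives

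$$c(P)\,\mathrm{Var}(h)\le\sum_j\mathbb E\,\mathrm{Var}(X_j\mid X_{-j})\le n.$$

The variable $\sqrt{\beta/n}\,h+Z_1$ has density proportional to $e^{-s^2/2}\cosh^n\!\big(s\sqrt{\beta/n}\big)$. As $n\to\infty$, this function converges to $e^{-(1-\beta)s^2/2}$ and is dominated by it. Comparing variances,

$$1+\beta\,\frac{\mathrm{Var}(h)}{n}\longrightarrow\frac1{1-\beta}.$$

Thus $\mathrm{Var}(h)/n\to1/(1-\beta)$, and $c(P)\to1-\beta$. ∎
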